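# Root-N Inference with Control Functions Estimated by Nonparametric Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the limiting distribution of two-step panel data estimators whose control functions are posterior means computed from the nonparametric maximum likelihood estimator (NPMLE) of the distribution of individual effects. The reduced form shocks are normal and panel lengths are bounded. The residual individual effect is sub-Gaussian and independent of the exogenous variables and the panel length. If its distribution has a nonzero absolutely continuous part, integrals of smooth functions against the fitted mixture are asymptotically linear and $\sqrt N$-normal. They are efficient when the other reduced form parameters are known. For a scalar effect, with those parameters known and the NPMLE confined to a compact interval containing the support, the expansion holds for all smooth functions if and only if the support is infinite. Under either sufficient condition and a probit control function restriction, the estimated structural coefficients and average partial effects are $\sqrt N$-normal without bias correction, and half-sampling gives valid inference.

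## 1 Introduction

Rivers and Vuong (1988), Blundell and Powell (2004) and Papke and Wooldridge (2008) handle a continuous endogenous regressor in a binary or fractional response model by conditioning on a reduced form residual. In a panel, that residual mixes an individual effect with a transitory shock. Tiwari (2021) uses the posterior means of the two components as separate control functions, and obtains closed forms by taking both to be normal. A footnote to Remark 1 of that paper observes that normality of the effect could be avoided by using the NPMLE of Kiefer and Wolfowitz (1956), as in Gu and Koenker (2017). The large sample theory of the resulting structural estimates is left open.

The difficulty is in the first stage. For light-tailed effects, the fitted density and the posterior means converge at the rate $N^{-1/2}$ up to logarithmic factors (Ghosal and van der Vaart, 2001; Zhang, 2009; Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). Zhang and Volgushev (2026) obtain the parametric rate when the effect takes finitely many values. These rates do not exclude a second-stage bias as large as the standard error. The NPMLE has no bandwidth with which to undersmooth. It also lies on the boundary of its parameter space, so the usual score equations are unavailable.

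Limit theorems exist in other settings. Lambert and Tierney (1984) and Böhning and Patilea (2005) treat fitted cell probabilities in Poisson and power series mixtures. Van der Vaart (1996) and van de Geer (1997) treat mixtures in which the efficient influence function is exactly the score of a submodel. That requirement already fails for the mean of a uniformly distributed effect observed with normal noise. Nickl (2007) proves the plug-in property of Bickel and Ritov (2003) for maximum likelihood over Sobolev balls of densities. On shrinkage estimates as generated regressors, see Chen, Gu and Kwon (2025) and Huang (2026). To our knowledge, no general central limit theorem is available for functionals of the NPMLE in the normal location mixture.

This paper makes three contributions. First, we prove such a theorem, for integrals of smooth functions against the fitted mixture. It covers any sub-Gaussian distribution of effects with a nonzero absolutely continuous part. It allows any number of endogenous regressors, estimated reduced form parameters, and bounded panel lengths that are independent of the effect. Secondly, for a scalar effect and an NPMLE confined to a compact interval, we show that infinite support suffices, and that the expansion fails with finite support even when the other parameters are known. Finally, we obtain the limiting distribution of the second stage. It has the form predicted by Newey (1994), so the correction used in locally robust estimation (Chernozhukov et al., 2022) need not be computed. Normality of the transitory shocks is retained throughout.

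The proof begins with directions in which the true distribution can be moved both ways, as in Nickl (2007). Using the bounded transform of the likelihood ratio from van de Geer (1996), we show that the NPMLE matches sample averages in these directions with an error of order nearly $1/N$. This leaves room for perturbations of size nearly $\sqrt N$. Such perturbations approximate smooth functions faster than any power of the effective dimension of the model.

Section 2 sets out the model and the first-stage theory. Section 3 treats the structural measures, and Section 4 concludes. The longer proofs are in Appendix A.

## 2 Model Specification and Estimation of the Control Functions

Consider the triangular system of Tiwari (2021),

$$y_t=1\{(w_t',x_t')\varphi+\theta+\zeta_t>0\},\tag{2.1}$$

$$x_t=\pi z_t+\alpha+\epsilon_t,\qquad \alpha=\bar\pi\bar z+a,\qquad t=1,\dots,T.\tag{2.2}$$

Here $x_t\in\mathbb R^d$ is endogenous, $w_t$ is a subvector of the exogenous variables $z_t$, and bars over variables denote time averages. Let $Y,X,Z$ be the histories of $y_t,x_t,z_t$, with the panel length $T$ counted as part of $Z$. We observe $N$ independent copies $W_i$ of $W=(Y,X,Z)$.

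**AS 1.** (a) $T$ takes finitely many values, the largest being $\bar T$. (b) $Z,a,\epsilon_1,\dots,\epsilon_{\bar T}$ are mutually independent, and $\epsilon_t\sim\mathrm N(0,\Sigma)$ with $\Sigma$ positive definite. (c) $\mathrm Ea=0$, and $\mathrm E\exp\{c(|a|^2+|Z|^2)\}<\infty$ for some $c>0$.

**AS 2.** The estimator of the vector $\Theta_1$ of distinct entries of $(\pi,\bar\pi,\Sigma)$ satisfies $\hat\Theta_1-\Theta_1=N^{-1}\sum_i\iota(W_i)+o_p(N^{-1/2})$, where $\mathrm E\iota=0$ and $\mathrm E|\iota|^2<\infty$.

Within and between least squares estimators satisfy AS 2 under the usual rank conditions. Known parameters correspond to $\iota=0$.

Define the standardized mean residual $\xi(\Theta_1)=\sqrt{\bar T}\,\Sigma^{-1/2}\{\bar x-(\pi+\bar\pi)\bar z\}$. At the true parameters,

$$\xi=b+\sigma e,\qquad b=\sqrt{\bar T}\,\Sigma^{-1/2}a,\qquad \sigma=\sqrt{\bar T/T}\ge1,\tag{2.3}$$

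where $e\sim\mathrm N(0,I_d)$ is independent of $(b,Z)$. Given $\sigma$, the residual $\xi$ is independent of $Z$ and the deviations $\epsilon_t-\bar\epsilon$. Let $Q$ be the distribution of $b$, and let $\omega=\Pr(\sigma=1)>0$.

Write $\phi_\sigma$ for the $\mathrm N(0,\sigma^2I_d)$ density and $\phi=\phi_1$. Put $p_{Q'}(s,\sigma)=\int\phi_\sigma(s-b)\,dQ'(b)$ and $\hat\xi_i=\xi_i(\hat\Theta_1)$. The NPMLE $\hat Q$ is any measurable maximizer of $\sum_i\log p_{Q'}(\hat\xi_i,\sigma_i)$ over probability measures $Q'$ on a set $\mathcal B$.

**AS 3.** $\mathcal B$ is closed and convex and contains the support of $Q$. In addition, one of the following holds.

(a) $Q$ has a nonzero absolutely continuous part.

(b) $d=1$, $\mathcal B$ is bounded, and the support of $Q$ is infinite.

Part (a) allows $\mathcal B=\mathbb R^d$ and includes normal effects. It requires no smoothness, and $Q$ may also have atoms.

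Write $p=p_Q$ and $\hat p=p_{\hat Q}$. Derivatives of functions of $(s,\sigma)$ are taken in $s$. By Tweedie's formula, the posterior mean of $b$ and its estimate are

$$m=s+\sigma^2\nabla\log p,\qquad \hat m=s+\sigma^2\nabla\log\hat p.$$

The control functions are

$$\tilde\alpha=\mathrm E(\alpha|X,Z)=\bar\pi\bar z+\bar T^{-1/2}\Sigma^{1/2}m(\xi,\sigma),\qquad \tilde\epsilon_t=x_t-\pi z_t-\tilde\alpha.\tag{2.4}$$

They are estimated by substituting $\hat\Theta_1$ and $\hat m_i=\hat m(\hat\xi_i,\sigma_i)$.

### 2.1 Large Sample Properties of the NPMLE

An integral with no measure indicated is taken against Lebesgue measure in $s$ and the distribution of $\sigma$. Put $PF=\int Fp$ and $\hat{\mathbb P}F=N^{-1}\sum_iF(\hat\xi_i,\sigma_i)$. For bounded $h$, let $u_h(s,\sigma)=\mathrm E[h(b)|\xi=s,\sigma]$. Define

$$g=\frac{\hat p-p}{\hat p+p},\qquad \Lambda=\int\frac{(\hat p-p)^2}{\hat p+p}.$$

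Then $|g|\le1$, $Pg^2\le\Lambda$, and

$$\hat p-p=2pg+(\hat p-p)g,\tag{2.5}$$

where the last term is nonnegative and integrates to $\Lambda$.

**Lemma 1.** *Suppose that $Q$ is carried by $\mathcal B$. Then $\Lambda\le2(\hat{\mathbb P}-P)g$. If $|h|\le1$ and $\int h\,dQ=0$, then*

$$\Big|\int u_h\hat p-\hat{\mathbb P}u_h\Big|\le2(\hat{\mathbb P}-P)g+2\big|(\hat{\mathbb P}-P)(u_hg)\big|.$$

**Proof of Lemma 1.** Write $u=u_h$. The measures $(1\pm h)Q$ are probability measures on $\mathcal B$, with mixture densities $(1\pm u)p$. The likelihood cannot increase on moving from $\hat Q$ toward either of them, so

$$\hat{\mathbb P}[(1\pm u)p/\hat p]\le1.$$

Now $1\pm u\ge0$ and $p/\hat p=(1-g)/(1+g)\ge1-2g$. Hence

$$|\hat{\mathbb P}u-2\hat{\mathbb P}(ug)|\le2\hat{\mathbb P}g.\tag{2.6}$$

Integrating (2.5) gives $\Lambda=-2Pg$, and (2.6) gives $\hat{\mathbb P}g\ge0$. This proves the first claim. Since $Pu=0$, (2.5) also gives $|\int u\hat p-2P(ug)|\le\Lambda$. Combining this with (2.6) proves the second. ∎

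Let $\mathcal S$ be the class of infinitely differentiable functions $\psi(s,\sigma)$ such that $|\partial^j\psi|\le C_je^{C_j|s|}$ for each multi-index $j$.

To describe the limit, couple $\xi$ with the residual of a complete panel. Write $\xi^\circ=b+e_1$ and $\xi=\xi^\circ+\sqrt{\sigma^2-1}\,e_2$, with independent standard normal $e_1,e_2$. The density of $\xi^\circ$ is $p_1=p(\cdot,1)$. Define $\mathcal E:L^2(p_1)\to L^2(P)$ by

$$\mathcal Ef=\mathrm E[f(\xi^\circ)|\xi,\sigma].$$

Since $\omega\|f\|^2\le\|\mathcal Ef\|^2\le\|f\|^2$, its range is closed. Let $\psi^*$ be the orthogonal projection of $\psi$ on this range. In a balanced panel, $\psi^*=\psi$.

For a vector field $v$, put $\mathcal Dv=-\operatorname{div}(vp)/p$. Integration by parts gives $P(v'\nabla F)=P(F\,\mathcal Dv)$. Let $v_k=\mathrm E[\partial\xi(\Theta_1)/\partial\Theta_{1k}\,|\,\xi=s,\sigma]$, which is affine in $s$. Define

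$$\mathcal L\psi(W)=\psi^*(\xi,\sigma)-P\psi+\sum_kP(\psi^*\mathcal Dv_k)\,\iota_k(W).\tag{2.7}$$

This has mean zero and finite variance. The sum accounts for the estimation of $\Theta_1$.

**Theorem 1.** *Under AS 1–AS 3, for every $\psi\in\mathcal S$,*

$$\int\psi(\hat p-p)=\frac1N\sum_i\mathcal L\psi(W_i)+o_p(N^{-1/2}).\tag{2.8}$$

*In a balanced panel, this says that $\int\psi\hat p=N^{-1}\sum_i\psi(\hat\xi_i)+o_p(N^{-1/2})$.*

**Proof of Theorem 1.** Given in Appendix A.

Taking $\psi=f(s)1\{\sigma=1\}/\omega$ gives a result for $\hat Q$ itself.

**Corollary 1.** *Under AS 1–AS 3, let $\gamma(b)=\int f(s)\phi(s-b)\,ds$ with $f\in\mathcal S$. Then $\sqrt N\int\gamma\,d(\hat Q-Q)$ is asymptotically normal with mean zero.*

The corollary covers all moments of $Q$, and its moment generating and characteristic functions at fixed arguments. It also covers $\int\Phi(c+t'b)\,dQ$ for $|t|<1$, where $\Phi$ is the standard normal distribution function. For this, take $f(s)=\Phi\{(c+t's)/\sqrt{1-|t|^2}\}$.

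**Remark 1.** The functions $u_h-\int h\,dQ$ are the scores for $Q$. They lie in the range of $\mathcal E$, so they are orthogonal to $\psi-\psi^*$. Lemma A4 shows that $\psi^*-P\psi$ is a limit of such scores. Thus, when $\Theta_1$ is known, (2.7) is the efficient influence function. The NPMLE then combines short and long panels optimally.

Some condition on the support is necessary.

**Proposition 1.** *Let AS 1 hold and let $\Theta_1$ be known. If $Q$ is carried by the zero set of a nonzero polynomial, then (2.8) fails for some $\psi\in\mathcal S$. In particular, let $d=1$ and let $\mathcal B$ be a compact interval containing the support of $Q$. Then (2.8) holds for all $\psi\in\mathcal S$ if and only if that support is infinite.*

**Proof of Proposition 1.** Let $q$ be the polynomial. Let $f$ be the polynomial with $\int f(s)\phi(s-b)\,ds=q(b)^2$, and put $\psi=f1\{\sigma=1\}/\omega$. The left side of (2.8) is $\int q^2d\hat Q\ge0$. On the other hand, $P(\psi\,\mathcal Ef)=\int f^2p_1\,ds>0$, so $\psi^*\ne0$, while $P\psi^*=P\psi=0$. After multiplication by $\sqrt N$, the right side of (2.8) would therefore have a nondegenerate centered normal limit. This is impossible for a nonnegative statistic. The last assertion follows from this and Theorem 1. ∎

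## 3 Large Sample Properties of Structural Measures

Second-stage estimators are built from averages of a function $\rho(W,\mu,\Theta_1)$, evaluated at $\mu=\hat m_i$. We first expand such averages. The following theorem does not use (2.1). It allows any outcome with $\mathrm E(|Y|^l|\xi,\sigma)\le C_l(1+|\xi|)^l$ for all $l$.

**Theorem 2.** *Let AS 1–AS 3 and this moment condition hold. Suppose that $\rho$ is twice continuously differentiable in $(\mu,\Theta_1)$. Suppose that, near the true $\Theta_1$, it and these derivatives are bounded by $C(1+|W|+|\mu|)^C$. Suppose also that the components of*

$$\beta(s,\sigma)=\mathrm E[\nabla_\mu\rho(W,m(\xi,\sigma),\Theta_1)\,|\,\xi=s,\sigma]$$

*belong to $\mathcal S$. Then*

$$\frac1N\sum_i\rho(W_i,\hat m_i,\hat\Theta_1)=\frac1N\sum_i\rho^\dagger(W_i)+o_p(N^{-1/2}),$$

*where*

$$\rho^\dagger(W)=\rho(W,m(\xi,\sigma),\Theta_1)+\Gamma'\iota(W)+\mathcal L(\sigma^2\mathcal D\beta)(W).\tag{3.1}$$

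*Here $\Gamma$ is the mean gradient of $\Theta_1\mapsto\rho(W,m(\xi(\Theta_1),\sigma),\Theta_1)$, with the function $m$ held fixed.*

**Proof of Theorem 2.** Given in Appendix A.

The last term of (3.1) is the contribution of the NPMLE. For $d=1$, the choices $\rho=\mu$, $\mu^2$ and $Y\mu$ cover least squares regression of a scalar outcome on the empirical Bayes estimate, provided $\mathrm E(Y|\xi,\sigma)\in\mathcal S$.

### 3.1 Structural Coefficients, Average Structural Function and Average Partial Effects

Let $\mathbb X_t=(w_t',x_t',\tilde\alpha',\tilde\epsilon_t')'$ and $\Theta_2=(\varphi',\varphi_\alpha',\varphi_\epsilon')'$. We use the probit specification of Tiwari (2021).

**AS 4.** $\theta+\zeta_t=\varphi_\alpha'\tilde\alpha+\varphi_\epsilon'\tilde\epsilon_t+\eta_t$, where $\eta_t|X,Z\sim\mathrm N(0,1)$. The matrix $\mathrm E\sum_t\mathbb X_t\mathbb X_t'$ is nonsingular.

The $\eta_t$ may be serially dependent. AS 4 is a separate restriction on the second stage. When $a$ is not normal, it is not implied by a normal linear model for $\theta+\zeta_t$ given $(\alpha,\epsilon_t)$.

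Let $\hat\Theta_2$ be the pooled probit estimator with the estimated control functions. Let $\rho_2$ be the probit score of one individual at the true $\Theta_2$, and let $-\mathcal I$ be its expected derivative in $\Theta_2$. The average structural function at $(w^\circ,x^\circ)$ is $G=\mathrm E\rho_G$, where

$$\rho_G=\frac1T\sum_t\Phi\{(w^{\circ\prime},x^{\circ\prime})\varphi+\varphi_\alpha'\tilde\alpha+\varphi_\epsilon'\tilde\epsilon_t\}.$$

Let $\hat G$ be its sample analogue. Through (2.4), both $\rho_2$ and $\rho_G$ are functions of $(W,\mu,\Theta_1)$.

**Theorem 3.** *Under AS 1–AS 4,*

$$\sqrt N(\hat\Theta_2-\Theta_2)=\frac1{\sqrt N}\sum_i\mathcal I^{-1}\rho_2^\dagger(W_i)+o_p(1),$$

$$\sqrt N(\hat G-G)=\frac1{\sqrt N}\sum_i\Big\{\rho_G^\dagger(W_i)-G+\mathrm E(\nabla_{\Theta_2}\rho_G)'\,\mathcal I^{-1}\rho_2^\dagger(W_i)\Big\}+o_p(1).$$

*These estimators are jointly asymptotically normal with mean zero. So are the estimated average partial effects, defined as differences or derivatives of $\hat G$ at finitely many points.*

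*Retain each individual independently with probability $1/2$, and repeat both stages on the retained sample to obtain $(\hat\Theta_2^*,\hat G^*)$. Conditionally on the data, $\sqrt N(\hat\Theta_2^*-\hat\Theta_2,\hat G^*-\hat G)$ has the same normal limit, in probability. The same holds for the partial effects.*

**Proof of Theorem 3.** Given in Appendix A.

**Remark 2.** Half-sampling avoids estimating $\beta$ and $\psi^*$. Exact maximization in the first stage is not needed either. It suffices that $\hat Q$ be carried by the part of $\mathcal B$ in the smallest centered ball containing the $\hat\xi_i$, and that

$$\sup_{b\in\mathcal B}\hat{\mathbb P}[\phi_\sigma(s-b)/\hat p]\le1+1/N.$$

This adds $1/N$ to the bounds in Lemma 1 and changes nothing else.

## 4 Concluding Remarks

With normal transitory shocks and under AS 1–AS 3, the NPMLE can replace a normal model for the individual effects while preserving $\sqrt N$-normal inference for smooth second stages. For a scalar effect and a compact parameter interval, the first-stage expansion holds for all smooth functions exactly when the effect takes infinitely many values.

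Our results hold for each fixed $Q$. In view of Proposition 1, the approximation may be poor when $Q$ is close to a distribution with few support points. We have not treated nonsmooth functions $\psi$, a continuum of noise variances, or dependence of $a$ on the panel length.

## Appendix A: Proofs

Constants $c,C$ do not depend on $N$, and inequalities are asserted for large $N$. We write $\tilde O_p(a_N)$ for a quantity that is $O_p(N^\varepsilon a_N)$ for every $\varepsilon>0$. The symbol $\mathbb P_N$ denotes the sample average at the true residuals $\xi_i$. Random functions are held fixed under $P$.

Put $R=(\log N)^{2/3}$. Then $e^{CR}=N^{o(1)}$, and $e^{-cR^2}$ is smaller than every power of $1/N$.

Let $V=(\xi',\bar z')'$. Then $\hat\xi_i-\xi_i=U(\hat\Theta_1)V_i$, where $U$ is a smooth matrix function vanishing at $\Theta_1$. Since $V$ is sub-Gaussian, $\max_i|\hat\xi_i-\xi_i|=\tilde O_p(N^{-1/2})$. With probability tending to one, all $V_i$ and $\hat\xi_i$ have norm at most $R$.

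We work on this event. On it, $\hat Q$ belongs to the set $\mathcal Q_N$ of probability measures on $\mathcal B\cap\{|b|\le R\}$. Indeed, $0\in\mathcal B$ and $\mathcal B$ is convex, and moving outside mass radially onto the ball increases every term of the likelihood.

Jensen's inequality and $\mathrm Eb=0$ give

$$p(s,\sigma)\ge c\,\phi_\sigma(s).\tag{A.1}$$

Therefore $\mathrm E[e^{|s-b|^2/2\sigma^2}|\xi=s,\sigma]=\phi_\sigma(0)/p\le Ce^{|s|^2/2}$. By Markov's inequality, the $l$th posterior moment of $|s-b|$ is at most $C_l(1+|s|)^l$. Under $\hat Q$ we have $|s-b|\le|s|+R$. Differentiation under the integral and the quotient rule give, for $|h|\le1$ and $j\ne0$,

$$|\partial^j\log p|+|\partial^ju_h|\le C_j(1+|s|)^{|j|},\qquad |\partial^jg|\le C_j(R+|s|)^{|j|}.\tag{A.2}$$

In particular, the components of $m$ belong to $\mathcal S$.

Let $\|F\|_l^2$ be the squared $L^2$-Sobolev norm of order $l$ of $F\sqrt p$, averaged over $\sigma$. Thus $\|F\|_0$ is the $L^2(P)$ norm. Hölder's inequality in the Fourier domain and (A.2) give, for $l<l'$ and $|h|\le1$,

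$$\|F\|_l\le\|F\|_0^{1-l/l'}\|F\|_{l'}^{l/l'},\qquad \|u_h\|_l\le C_l,\qquad \|u_hg\|_l\le C_lR^l.\tag{A.3}$$

Finally, let $H_j$ be the multivariate Hermite polynomials. They satisfy

$$\phi(s-b)=\phi(s)\sum_j\frac{b^jH_j(s)}{j!},\qquad \int H_j^2\phi\,ds=j!,\qquad \int H_j(s)\phi(s-b)\,ds=b^j.\tag{A.4}$$

The representation $H_j(s)=\mathrm E(s+\mathrm ie)^j$ shows that $\mathrm EH_j(S)^2\le(C|j|)^{|j|}$ for any sub-Gaussian vector $S$ and $j\neq0$.

**Lemma A1.** *Let $r=d+3$ and $p_i=p(\xi_i,\sigma_i)\le1$. Then $N^{-1}\sum_ip_i^{-1}=\tilde O_p(1)$, and the following hold uniformly over $\|F\|_r\le1$.*

*(a) $|\partial^jF(s,\sigma_i)|\le\tilde O_p(1)\,p_i^{-1/2}$, uniformly in $i$, in $|j|\le2$, and in $s$ on the segment from $\xi_i$ to $\hat\xi_i$.*

*(b) If $\mathrm E(|\tau(W)|^2|\xi,\sigma)\le C(1+|\xi|)^C$, then $\mathbb P_N(\tau'\nabla F)-\mathrm E(\tau'\nabla F)=\tilde O_p(N^{-1/2})$.*

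*(c) $(\hat{\mathbb P}-\mathbb P_N)F=\sum_k(\hat\Theta_{1k}-\Theta_{1k})P(F\,\mathcal Dv_k)+\tilde O_p(1/N)$.*

**Proof.** The first claim follows from $\mathrm E[1\{|\xi|\le R\}/p]\le CR^d$. Sobolev embedding and (A.2) give

$$|\partial^jF|\le C(1+|s|)^2/\sqrt p,\qquad |j|\le2.\tag{A.5}$$

Along the segments, $\log p$ changes by $\tilde O_p(N^{-1/2})$. This proves (a).

For (b), consider the functionals $F\mapsto1\{|\xi_i|\le R\}\,\tau(W_i)'\nabla F(\xi_i,\sigma_i)$. They are i.i.d. elements of the dual of the Hilbert space with norm $\|\cdot\|_r$. By (A.5), their mean squared norm is at most $CR^C$. Their centered average thus has mean squared norm at most $CR^C/N$. Removing the indicator changes the expectation by at most $C\int_{|s|>R}(1+|s|)^C\sqrt p\le Ce^{-cR^2}$.

For (c), Taylor's theorem and (a) give

$$(\hat{\mathbb P}-\mathbb P_N)F=\mathbb P_N[\nabla F'U(\hat\Theta_1)V]+\tilde O_p(1/N).$$

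Apply (b) to each entry of $V$, linearize $U$, and integrate by parts. ∎

For $Q'\in\mathcal Q_N$, define $g'$ and $\Lambda'$ as $g$ and $\Lambda$, with $p'=p_{Q'}$ in place of $\hat p$. Let $\mathcal Q_N(\delta)=\{Q'\in\mathcal Q_N:\Lambda'\le\delta^2\}$. The next lemma supplies one index $K$ that controls both the available perturbations and the size of the model.

**Lemma A2.** *There are integers $K=K_N\to\infty$, with $K=O(\sqrt{\log N})$, having the following properties.*

*(a) For any numbers $\mu_j\in[-1,1]$, $|j|\le K$, there is a function $h$ of bounded support such that*

$$|h|\le\sqrt Ne^{-K^2},\qquad \int b^jh\,dQ=\mu_j\ \ (|j|\le K),\qquad \Big|\int b^jh\,dQ\Big|\le C^{|j|}\ \ (|j|>K).$$

*(b) For $\delta\ge N^{-1/2}$, $Q',Q''\in\mathcal Q_N(\delta)$ and every $j$,*

$$\Big|\int b^jd(Q'-Q'')\Big|\le\delta e^{K^3}K^{3|j|}.$$

**Proof.** *Under AS 3(a).* Take $K=\lceil(\log N)^{1/3}\rceil$. Part (b) holds because the left side is at most $2R^{|j|}$.

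For (a), choose a bounded set $B_0$ of positive Lebesgue measure on which $Q$ has no singular mass and has density at least $c$. Let $B$ be a cube containing $B_0$ and $[-1,1]^d$. Brudnyi and Ganzburg (1973) prove that, for polynomials $q$ of degree at most $K$ and measurable $B_1\subset B$,

$$\sup_B|q|\le(4d|B|/|B_1|)^K\sup_{B_1}|q|.$$

Apply this with $B_1=\{b\in B_0:q^2\le2|B_0|^{-1}\int_{B_0}q^2\,db\}$, which has at least half the measure of $B_0$. The coefficients of $q$ are at most $C^K\sup_B|q|$. Hence the Gram matrix of the monomials of degree at most $K$ on $B_0$ has smallest eigenvalue at least $C^{-K}$.

There is therefore a polynomial $q$ with $\int_{B_0}b^jq\,db=\mu_j$ for $|j|\le K$ and $\sup_{B_0}|q|\le C^K$. Let $h$ be $q$ divided by the density of $Q$ on $B_0$, and zero elsewhere. Then $|h|\le C^K\le\sqrt Ne^{-K^2}$, and the higher moments are at most $C^{|j|}$.

*Under AS 3(b).* Choose $M\ge1$ with $\mathcal B\subset[-M,M]$. Let $q_k$ be the monic orthogonal polynomials of $Q$, and put $\lambda_k=\int q_k^2dQ$. Infinite support gives $\lambda_k>0$. The zeros of $q_k$ lie in $[-M,M]$. Since $q_{k+1}$ has the least norm among monic polynomials of its degree, $\lambda_{k+1}\le M^2\lambda_k$.

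Let $K$ be the largest $k$ with $\lambda_k\ge e^{2k^2}/\sqrt N$. Then $K\to\infty$ and $K=O(\sqrt{\log N})$.

For (a), let $\mu(\cdot)$ be the linear functional on polynomials of degree at most $K$ with $\mu(b^j)=\mu_j$. Then $|\mu(q_k)|\le(1+M)^k$. On $\mathcal B$, put

$$h=\sum_{k\le K}\mu(q_k)\,q_k/\lambda_k.$$

This has the prescribed moments, and $|h|\le C^K/\lambda_K\le\sqrt Ne^{-K^2}$. The three-term recurrence is

$$bq_k=q_{k+1}+t_kq_k+(\lambda_k/\lambda_{k-1})q_{k-1},\qquad |t_k|\le M.$$

It shows that $b^j=\sum_kc_{jk}q_k$ with $\sum_k|c_{jk}|\le(1+M+M^2)^j$. Therefore $|\int b^jh\,dQ|=|\sum_{k\le K}c_{jk}\mu(q_k)|\le C^j$ for $j>K$.

For (b), we compare moments by polynomial interpolation, as in Wu and Yang (2020). Put $k=K+1$, so that $\lambda_k<e^{2k^2}\delta$. For $Q'\in\mathcal Q_N(\delta)$ and $l\le2k$, (A.4) and the Cauchy–Schwarz inequality give

$$\Big|\int b^ld(Q'-Q)\Big|=\Big|\int H_l(s)(p'-p)(s,1)\,ds\Big|\le(Ck)^k\delta.\tag{A.6}$$

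It follows that $\int q_k^2d(Q'+Q)\le2\lambda_k+(1+M)^{2k}(Ck)^k\delta$.

Interpolate $b^j$ at the $2k$ zeros of $q_k^2$, counted with multiplicity. Divided differences of $b^j$ of order $l$ on $[-M,M]$ are at most $\binom jlM^{j-l}$. By Newton's formula, the interpolant has degree less than $2k$, and its absolute coefficients sum to at most $(1+2M)^j$. The remainder is at most $(2M)^jq_k^2$ on $\mathcal B$. With (A.6), this gives

$$\Big|\int b^jd(Q'-Q)\Big|\le C^je^{3k^2}\delta.$$

The triangle inequality proves (b). ∎

**Lemma A3.** *Put $\delta_N=K^{3d+6}/\sqrt N$. Then $\Lambda=O_p(\delta_N^2)$. For any nonrandom sequence $h=h_N$ with $|h|\le1$,*

$$\int u_h\hat p-\hat{\mathbb P}u_h=O_p(\delta_N^2).$$

**Proof.** Write $u=u_h$ and $D=K^3$. We first bound the bracketing numbers of $\{ug':Q'\in\mathcal Q_N(\delta)\}$ for $\delta\ge N^{-1/2}$. By (A.1), (A.4) and $\sigma\ge1$,

$$|ug'-ug''|\le\frac{2|p'-p''|}{p}\le C\sum_j\Big|\int b^jd(Q'-Q'')\Big|\frac{|H_j(s/\sigma)|}{j!}.\tag{A.7}$$

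The $L^2(P)$ norms of $H_j(s/\sigma)/j!$, summed over $|j|=l\ge1$, are at most $(C/l)^{l/2}$.

Fix $\varepsilon\in(0,1)$, and let $J=\lceil C_1\{D^2+\log(1/\varepsilon)\}\rceil$ with $C_1$ large. By Lemma A2(b), the terms with $|j|>J$ have a common envelope of norm at most

$$C\delta e^D\sum_{l>J}(CD^2/l)^{l/2}\le\varepsilon\delta/4.$$

Partition the range of each moment with $|j|\le J$ into intervals of length $c\varepsilon\delta$. Within a cell, the right side of (A.7) has an envelope of norm at most $\varepsilon\delta/2$. Each cell thus gives one bracket of size $\varepsilon\delta$. The number of cells is at most

$$\{2+e^DD^J/(c\varepsilon)\}^{(J+1)^d}\le\exp(CJ^{d+2}).$$

Consequently the entropy integral $\mathcal J=\int_0^\delta\sqrt{1+\log N_{[\,]}(t,L^2(P))}\,dt$ is at most $CD^{d+2}\delta$.

Lemma 3.4.2 of van der Vaart and Wellner (1996) applies to classes bounded by one whose members have $L^2(P)$ norm less than $\delta$. It bounds the expected supremum of $|(\mathbb P_N-P)F|$ by $C\{\mathcal J/\sqrt N+\mathcal J^2/(N\delta^2)\}$. Hence, for $\delta\ge\delta_N$,

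$$\mathrm E\sup_{Q'\in\mathcal Q_N(\delta)}|(\mathbb P_N-P)(ug')|\le C\delta_N\delta.$$

Apply this with $\delta=2^l\delta_N$, divide by $2^{3l/2}\delta_N^2$, and sum over $l\ge0$. We obtain

$$|(\mathbb P_N-P)(ug)|\le O_p(1)\,\delta_N^{1/2}(\sqrt\Lambda+\delta_N)^{3/2}.\tag{A.8}$$

Next, (A.3) gives $\|ug\|_r\le CR^r\Lambda^{1/4}$. By Lemma A1(c),

$$|(\hat{\mathbb P}-\mathbb P_N)(ug)|\le O_p(\sqrt{\Lambda/N})+\tilde O_p(1/N)\Lambda^{1/4}\le O_p(1)(\sqrt{\Lambda/N}+1/N).$$

Thus (A.8) also holds with $\hat{\mathbb P}$ in place of $\mathbb P_N$.

Taking $u=1$ and using the first part of Lemma 1 gives $\sqrt\Lambda=O_p(\delta_N)$. The right side of (A.8) is then $O_p(\delta_N^2)$. Apply the second part of Lemma 1 to $(h-\int h\,dQ)/2$. ∎

**Lemma A4.** *Let $\psi\in\mathcal S$ and $A>0$. There are nonrandom functions $h=h_N$ with $|h|\le\bar h:=\sqrt Ne^{K-K^2}$ and $\|\psi^*-u_h\|_0=O(K^{-A})$.*

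**Proof.** *Step 1: regularity of the projection.* The adjoint of $\mathcal E$ is

$$\mathcal E^*F(s)=\mathrm EF(s+\sqrt{\sigma^2-1}\,e_2,\sigma).$$

We have $\psi^*=\mathcal Ef$, where $f=\sum_{l\ge0}(I-\mathcal E^*\mathcal E)^l\mathcal E^*\psi$. The operator $I-\mathcal E^*\mathcal E$ has norm at most $1-\omega$ on $L^2(p_1)$ and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^\nu(p_1)$ is less than one for some $\nu>2$. So $f\in L^\nu(p_1)$, and Hölder's inequality gives

$$\|f1\{|s|>\varrho\}\|_{L^2(p_1)}\le Ce^{-c\varrho^2}.\tag{A.9}$$

Since $\mathcal E^*(\psi-\psi^*)=0$ and $\psi^*(\cdot,1)=f$,

$$f(s)=\psi(s,1)+\sum_{\sigma>1}\frac{\Pr(\sigma)}{\omega}\int(\psi-\psi^*)(t,\sigma)\,\phi_{\sqrt{\sigma^2-1}}(t-s)\,dt.$$

By (A.1), $(\psi-\psi^*)(\cdot,\sigma)\in L^2(\phi_\sigma)$. Differentiate under the integral and apply the Cauchy–Schwarz inequality with this weight. We find that $f$ is smooth and

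$$|\partial^jf(s)|\le C_je^{C|s|^2},\tag{A.10}$$

with an exponent $C$ that does not depend on $j$.

*Step 2: Hermite approximation.* Choose $\varrho^2$ to be a multiple of $\log K$ such that (A.9) is $O(K^{-A})$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. Put

$$F(s)=\chi(s/\varrho)f(s)p_1(s)/\phi(s)=\sum_jc_jH_j(s)/\sqrt{j!}.$$

The operator $\mathcal N=s'\nabla-\sum_k\partial_k^2$ is symmetric in $L^2(\phi)$ and satisfies $\mathcal NH_j=|j|H_j$. By (A.10),

$$|\mathcal N^lF|\le C_le^{C\varrho^2}=C_lK^{C'},$$

where $C'$ does not depend on $l$. Hence $\sum_j|j|^{2l}c_j^2\le C_l^2K^{2C'}$. Taking $l$ large gives

$$\sum_{|j|>\sqrt K}c_j^2=O(K^{-2A}).$$

*Step 3: moment matching.* Put $\mu_j=c_j\sqrt{j!}$ for $|j|\le\sqrt K$, and $\mu_j=0$ for $\sqrt K<|j|\le K$. Then $|\mu_j|\le e^K$. Lemma A2(a), after rescaling, gives $h$ with these moments, with $|h|\le\bar h$, and with higher moments at most $e^KC^{|j|}$. By (A.4),

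$$u_h(\cdot,1)\,p_1/\phi=\sum_j\Big(\int b^jh\,dQ\Big)H_j/j!.$$

Using $\phi^2/p_1\le C\phi$, we obtain

$$\int\{\chi(s/\varrho)f-u_h(\cdot,1)\}^2p_1\,ds\le C\sum_{|j|>\sqrt K}c_j^2+Ce^{2K}\sum_{|j|>K}\frac{C^{2|j|}}{j!}=O(K^{-2A}).$$

Finally, $u_h=\mathcal E\{u_h(\cdot,1)\}$ by iterated expectations, and $\mathcal E$ is a contraction. Together with (A.9), this proves the lemma. ∎

**Proof of Theorem 1.** We first record a consequence of (2.5) and Lemma A3. If $|F|\le B_N+Ce^{C|s|}$, then

$$\int F(\hat p-p)=2P(Fg)+O_p(B_N\delta_N^2)+\tilde O_p(1/N).\tag{A.11}$$

Indeed, $\int e^{C|s|}(\hat p-p)g$ is at most $e^{2CR}\Lambda$ over $|s|\le2R$, and at most $Ce^{-cR^2}$ over the complement.

Take $h$ from Lemma A4 with $A=3d+7$. Then

$$\bar h\,\delta_N^2=o(N^{-1/2}),\qquad K^{-A}\delta_N=o(N^{-1/2}).\tag{A.12}$$

We treat $u_h$ and $\psi-u_h$ separately.

By Lemma A3 and (A.12),

$$\int u_h(\hat p-p)=(\mathbb P_N-P)u_h+(\hat{\mathbb P}-\mathbb P_N)u_h+o_p(N^{-1/2}).$$

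Since $\|u_h-\psi^*\|_0\to0$, Chebyshev's inequality lets us replace $u_h$ by $\psi^*$ in the first term. For the second, (A.3) gives

$$\|u_h\|_r\le(\|u_h\|_0\|u_h\|_{2r})^{1/2}=O(N^{1/4}).$$

So Lemma A1(c) applies with remainder $\tilde O_p(N^{-3/4})$, and $P(u_h\mathcal Dv_k)\to P(\psi^*\mathcal Dv_k)$. With AS 2,

$$\int u_h(\hat p-p)=\frac1N\sum_i\mathcal L\psi(W_i)+o_p(N^{-1/2}).$$

Now put $F=\omega^{-1}1\{\sigma=1\}\,\mathcal E^*(\psi-u_h)$. The convolution property of normal densities gives $\int(\psi-u_h)p_{Q'}=\int Fp_{Q'}$ for $Q'=Q$ and $Q'=\hat Q$. The formula for $\mathcal E^*$ gives $|F|\le C\bar h+Ce^{C|s|}$. Also $\mathcal E^*\psi=\mathcal E^*\psi^*$, so

$$\|F\|_0\le C\|\psi^*-u_h\|_0=O(K^{-A}).$$

By (A.11), the Cauchy–Schwarz inequality and (A.12),

$$\Big|\int(\psi-u_h)(\hat p-p)\Big|\le2\|F\|_0\sqrt\Lambda+o_p(N^{-1/2})=o_p(N^{-1/2}).$$

This proves (2.8). The statement for balanced panels follows from Lemma A1(c) applied to $\psi$. ∎

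**Proof of Theorem 2.** By Lemma A3, $\|g\|_0=\tilde O_p(N^{-1/2})$. Applying (A.3) with $l'$ arbitrarily large gives

$$\|g\|_r=\tilde O_p(N^{-1/2}).$$

Since $g=\tanh\{\tfrac12\log(\hat p/p)\}$, Tweedie's formula yields the identity

$$\hat m-m=2\sigma^2\nabla g+g^2(\hat m-m).$$

On $|s|\le R$ we have $|\hat m-m|\le CR$. Put $\Delta_i=(\hat m-m)(\hat\xi_i,\sigma_i)$. Lemma A1(a) gives, uniformly in $i$,

$$|\Delta_i|\le\tilde O_p(N^{-1/2})\,p_i^{-1/2},\qquad |\Delta_i-2\sigma_i^2\nabla g(\xi_i,\sigma_i)|\le\tilde O_p(1/N)\,p_i^{-1}.\tag{A.13}$$

By (2.2), (2.3) and the moment condition, $\mathrm E(|W|^l|\xi,\sigma)\le C_l(1+|\xi|)^l$ for all $l$. In particular, $\max_i|W_i|=\tilde O_p(1)$.

Write $\dot\rho=\nabla_\mu\rho(W,m(\xi,\sigma),\Theta_1)$. Taylor's theorem, (A.13) and $N^{-1}\sum_ip_i^{-1}=\tilde O_p(1)$ give

$$\frac1N\sum_i\big\{\rho(W_i,\hat m_i,\hat\Theta_1)-\rho(W_i,m(\hat\xi_i,\sigma_i),\hat\Theta_1)\big\}=2\mathbb P_N(\sigma^2\dot\rho'\nabla g)+\tilde O_p(1/N).$$

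Let $\psi=\sigma^2\mathcal D\beta$, which belongs to $\mathcal S$. By Lemma A1(b), integration by parts and (A.11), the right side equals, up to $\tilde O_p(1/N)$,

$$2P(\sigma^2\beta'\nabla g)=2P(\psi g)=\int\psi(\hat p-p)+\tilde O_p(1/N).$$

Theorem 1 turns this into the last term of (3.1). The first two terms come from expanding $N^{-1}\sum_i\rho(W_i,m(\hat\xi_i,\sigma_i),\hat\Theta_1)$ in $\hat\Theta_1$. The second derivatives in that expansion are $\tilde O_p(1)$ uniformly in $i$. ∎

**Proof of Theorem 3.** All derivatives of $\Phi$ and $\log\Phi$ have polynomial growth. The regressors $\mathbb X_t$ are affine in the exogenous variables, $X$ and $\mu$, and smooth in $\Theta_1$. So $\rho_2$ and $\rho_G$ satisfy the growth conditions of Theorem 2.

To check the condition on $\beta$, first take expectations given $(X,Z)$. The probit score is affine in the $y_t$, so this replaces $y_t$ by $\Phi(\mathbb X_t'\Theta_2)$. The result is a function of $\xi$, $Z$ and the deviations $\epsilon_t-\bar\epsilon$. By (A.2), it is smooth in $\xi$, with derivatives of polynomial growth. Given $\sigma$, the other arguments are independent of $\xi$ and have all moments. Integrating them out gives $\beta\in\mathcal S$. The same argument applies to $\rho_G$ and to its derivatives in $(w^\circ,x^\circ)$.

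By AS 4, $\mathrm E\rho_2=0$ and $\mathcal I$ is positive definite. Theorem 2 shows that the average score at $\Theta_2$ is $N^{-1}\sum_i\rho_2^\dagger(W_i)+o_p(N^{-1/2})$.

By (A.13), the average absolute error in the estimated regressors is $\tilde O_p(N^{-1/2})$, and all regressors are $\tilde O_p(1)$. Hence the sample Hessian converges in probability to the population Hessian, uniformly on compact sets. The probit criterion is concave, so the first expansion follows. The second follows by expanding $\hat G$ in $\hat\Theta_2$ and applying Theorem 2 to $\rho_G$. Partial effects are treated in the same way.

For half-sampling, let $\kappa_i$ be the centered influence function of any finite collection of these estimators. Let $S_i\in\{0,1\}$ indicate retention. Given the $S_i$, the retained observations are i.i.d., and their number is $N/2+O_p(\sqrt N)$. The expansions just proved therefore apply to them. So $\sqrt N$ times the difference between the half-sample and full-sample estimators is

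$$\frac1{\sqrt N}\sum_i(2S_i-1)\kappa_i+o_p(1).$$

Almost surely, $N^{-1}\sum_i\kappa_i\kappa_i'\to\mathrm E\kappa\kappa'$ and $\max_i|\kappa_i|/\sqrt N\to0$. The Lindeberg theorem, applied conditionally on the data, gives the limit $\mathrm N(0,\mathrm E\kappa\kappa')$. By Markov's inequality, the remainder is conditionally negligible in probability. ∎
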